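# The continuous quantum low-rank approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closest state of rank at most $R$ to a quantum state $\rho$ is known in closed form, but it jumps as $\rho$ varies. We ask how well one can do by evaluating a few *continuous* maps into the states of rank at most $R$ and keeping the best output. The answer depends on the arithmetic of $R\ge2$. A single map always sends some state of rank at most $R$ to an orthogonal state. If $R$ is not a prime power, two maps suffice, in every dimension, to reproduce all such states exactly. If $R$ is a prime power, then for any fixed number of maps in large enough dimension, some rank-$R$ state is orthogonal to all of its outputs. We also find the best error that a dimension-independent number of maps can guarantee, for each spectrum and each unitarily invariant norm. Over all states, the excess trace distance is exactly $R/q$, where $q$ is the least prime power with $q\ge R$.

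## I. Introduction

A matrix is best approximated at low rank by truncating its singular value decomposition [1]. Ezzell, Holmes and Coles [2] posed the corresponding problem for quantum states, where the approximation must have trace one. For the Hilbert–Schmidt and trace distances, they showed that it is optimal to keep the $R$ largest eigenvalues and share the discarded weight equally among them. Johnston and Li [3] extended this to all unitary similarity invariant norms.

These results treat one state at a time, so it is harmless to assume a non-degenerate spectrum, as Ref. [2] does. A rule for compressing noisy or time-dependent states must also cope with eigenvalue crossings, and there the optimal state jumps. The trace distance has many minimizers, and one may also be willing to accept some extra error. What, then, does it cost to make the approximation depend continuously on $\rho$?

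Without normalization there is a familiar remedy. The soft threshold $(\rho-\lambda_{R+1})_+$ is continuous, has rank at most $R$, and fixes every input of rank at most $R$. We show that the trace constraint rules out any such map. We therefore allow several continuous maps and keep the best output. The number needed to fix every low-rank input is two when $R$ is not a prime power, and is unbounded in the dimension when it is (Theorem 1). For example, two maps always suffice for $R=6$, while no fixed number suffices for $R=4$ or $R=8$. We then determine the optimal error of a bounded number of maps, both for a fixed spectrum (Theorem 2) and over all states (Theorem 3).

The closest earlier work is topological. Agrachev [4] found the homotopy type of the set of states of bounded rank and showed that its cup products vanish. Theorem 1 shows that its Lusternik–Schnirelmann category is nevertheless unbounded, exactly for prime-power rank. Our lower bounds build on the use of the Segal conjecture by Bartsch, Clapp and Puppe [5]. Dol'nikov and Karasev [6] used that method to find subspaces on which fields of real quadratic forms are scalar. The complex analogue of their argument handles eigenspaces too large to fit in rank $R$, but states of rank exactly $R$ need a further step. Our upper bounds use equivariant maps of prescribed degree, following Marzantowicz [7], Bartsch [8], and Avvakumov, Karasev and Skopenkov [9]. The use of binomial coefficients in this setting goes back to Özaydin (see [9]).

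## II. Background: Low-rank states and equivariant topology

Let $\mathcal D$ be the set of states on $\mathbb C^d$, and let $X_R$ be the subset of rank at most $R$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros. If $\Pi_R$ projects onto $R$ leading eigenvectors of $\rho$, a closest point of $X_R$ is [2, 3]

$$\sigma^*=\Pi_R\rho\Pi_R+\frac{1-\mathrm{Tr}[\Pi_R\rho]}{R}\,\Pi_R. \tag{1}$$

Its trace distance $D_T(\rho,\sigma^*)=\frac12\|\rho-\sigma^*\|_1$ equals $\sum_{j>R}\lambda_j$.

The set $X_R$ is compact, connected and semialgebraic, so it is a finite complex. For $R<d$ it is homotopy equivalent to the Thom space of a real bundle of rank $R^2+2R-1$ over $\mathrm{Gr}_R(\mathbb C^{d-1})$ [4, Theorem 1]. In particular, it is not contractible.

For an orthogonal representation $W$ of a compact Lie group $K$, write $S(W)$ for its unit sphere and $S^W$ for its one-point compactification. A compact invariant submanifold $M\subset W$ without boundary, with normal bundle $\nu$, defines a pointed $K$-map

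$$g_M:S^W\longrightarrow \mathrm{Th}(\nu)\longrightarrow S^W. \tag{2}$$

The first arrow collapses the complement of a tubular neighborhood. The second sends a normal vector $(x,v)$ to $v$. We use four known facts.

**(T1)** The degree of $g_M$ is the Euler characteristic $\chi(M)$. Equivalently, the Gauss map $S(\nu)\to S(W)$ has degree $\chi(M)$. This is Hopf's theorem; see [10].

**(T2)** Let $\mathcal P\to B$ be a principal $K$-bundle over a finite complex. A pointed $K$-map $g:S^W\to S^W$ induces a fiberwise self-map of $\mathcal P\times_KS^W$, and hence a class $\mathcal P[g]$ in the stable cohomotopy ring $\pi^0(B)$ [10]. This class is natural under pullback and change of structure group, and it takes smash products to products. It is zero if $g$ is stably $K$-null-homotopic or if the induced map is fiberwise null-homotopic.

We say that a class vanishes on an open set if it vanishes on each compact polyhedron in that set. As in any multiplicative cohomology theory, if classes $x_1,\dots,x_n$ vanish on the respective members of an open cover, then $x_1\cdots x_n=0$.

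**(T3)** For a finite group $G$, the stable class of $g$ is determined by its degrees on the fixed sets of the subgroups of $G$. There is a $G$-map $\gamma$ with degree $|G|$ on the $G$-fixed set and degree zero on the fixed set of every proper subgroup [11].

**(T4)** Let $G$ be a finite $p$-group, and let $g$ have nonzero degree on the $G$-fixed set. Then there is an $n$ such that $\mathcal P[g]\neq0$ whenever $\mathcal P$ is $n$-connected. This is the injectivity of the map from the Burnside ring of $G$ to $\varprojlim\pi^0(BG^{(n)})$, a consequence of Carlsson's theorem [12]; see [6, Sec. 3].

## III. Continuous quantum low-rank approximation problem

### A. General set-up

Throughout, $2\le R<d$. A *compressor* is a continuous map $f:\mathcal D\to X_R$. The *error* of a list of compressors $f_1,\dots,f_N$ at $\rho$ is the distance from $\rho$ to the nearest $f_i(\rho)$. A list is *lossless* if its error is zero on $X_R$. Let $N(R,d)$ be the least length of a lossless list.

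Every compressor is null-homotopic, because $\mathcal D$ is convex. We need three more elementary facts.

**Lemma 1.**

(a) *Continuous maps $a,b:Y\to X_R$ with $\mathrm{Tr}[ab]>0$ everywhere are homotopic.*

(b) *Every map into $X_{R-1}$ is null-homotopic in $X_R$.*

(c) *Every null-homotopic map from a closed subset of $\mathcal D$ to $X_R$ extends to a compressor.*

*Proof.* (a) Put $a_t=(1-t)I+ta$. For $0\le t\le1$ the matrix $a_tba_t$ is nonzero, positive semidefinite and of rank at most $R$. Normalizing it deforms $b$ to a state supported within the support of $a$. The segment from that state to $a$ lies in $X_R$.

(b) Mix linearly with a fixed pure state.

(c) A constant map extends, and $X_R$ is an absolute neighborhood retract. Apply Borsuk's homotopy extension theorem. ∎

**Lemma 2.** *The following are equivalent:*

(i) $N\ge N(R,d)$.

(ii) *For some list of length $N$, no $\rho\in X_R$ is orthogonal to all of $f_1(\rho),\dots,f_N(\rho)$.*

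(iii) *$X_R$ is covered by $N$ open sets whose inclusions are null-homotopic.*

*Proof.* Clearly (i) implies (ii). Given (ii), the sets $\{\rho\in X_R:\mathrm{Tr}[\rho f_i(\rho)]>0\}$ satisfy (iii) by Lemma 1(a). Given (iii), shrink the cover to a closed cover and extend each inclusion by Lemma 1(c). The resulting list is lossless. ∎

Thus $N(R,d)-1$ is the Lusternik–Schnirelmann category of $X_R$. Any list shorter than $N(R,d)$ has trace-distance error one on a state that needed no compression.

### B. Lossless compression

We analyze $N(R,d)$ in two steps, beginning with the upper bound.

**Lemma 3.** *If $R$ is not a prime power, the identity of $X_R$ factors, up to homotopy, through a suspension.*

*Proof.* By Lemma 1(b) and homotopy extension, the identity is homotopic to a map that is constant on $X_{R-1}$. It therefore factors through $T=X_R/X_{R-1}$. It suffices to find a homotopy equivalence $T\to T$ that factors through a suspension.

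Let $W$ be the space of traceless Hermitian $R\times R$ matrices, with $U(R)$ acting by conjugation. Radial rescaling about $I/R$ identifies the positive definite $R\times R$ states equivariantly with $W$. Hence

$$T=(\mathcal V_R)_+\wedge_{U(R)}S^W,$$

where $\mathcal V_R$ is the space of isometries $\mathbb C^R\to\mathbb C^d$. This is the Thom space of an orientable bundle of rank $R^2-1$ over $\mathrm{Gr}_R(\mathbb C^d)$, so it is simply connected.

Since $R$ is not a prime power, Lucas's theorem shows that the numbers $\binom Rk$ with $0<k<R$ have no common factor. Choose integers $a_k$ with

$$\sum_{k=1}^{R-1}a_k\binom Rk=1.$$

The traceless parts of the rank-$k$ projectors form an orbit in $W$ with Euler characteristic $\binom Rk$. Let $M$ consist of $|a_k|$ disjoint positive multiples of this orbit, for each $k$. The normal bundle $\nu$ of $M$ contains the radial line as a trivial summand. So $\mathrm{Th}(\nu)$ is a suspension, with trivial action on the suspension coordinate.

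Modify the second arrow of Eq. (2) by reflecting the radial line over the components with $a_k<0$. By (T1), the resulting equivariant map $S^W\to S^W$ has degree one. The induced self-map of $T$ preserves the Thom class and is linear over the cohomology of the Grassmannian. It is therefore an isomorphism on integral cohomology, and a homotopy equivalence by Whitehead's theorem. It factors through the suspension $(\mathcal V_R)_+\wedge_{U(R)}\mathrm{Th}(\nu)$. ∎

We prove the lower bound for an arbitrary spectrum $\lambda=(\lambda_1,\dots,\lambda_r)$ with $\lambda_r>0$, as we will need it again. Fix a prime $p$. For each distinct eigenvalue, write its multiplicity in base $p$ as $\sum_l b_lp^l$, and cut its set of indices into $b_l$ blocks of size $p^l$ for each $l$. We call these the *$p$-blocks*.

A set $S\subseteq\{1,\dots,r\}$ is *$p$-admissible* if $|S|\le R$ and $S$ is a union of $p$-blocks, each of size strictly less than $R$. The empty set is admissible.

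**Lemma 4.** *Fix $R,\lambda,p$ and $N$, and let $d$ be sufficiently large. For every list of length $N$ there are a state $\rho=\sum_j\lambda_j|v_j\rangle\langle v_j|$, with the $v_j$ orthonormal, and $p$-admissible sets $S_1,\dots,S_N$ such that*

$$f_i(\rho)|v_j\rangle=0\qquad\text{for all } i \text{ and all } j\notin S_i.$$

*Proof.* **Step 1: the group.** For $m$ a power of $p$, let $G_m\subset U(m)$ be generated by the clock and shift matrices of order $m$ and the scalar $e^{2\pi i/p}$. This finite $p$-group acts irreducibly and nontrivially on $\mathbb C^m$.

Let $G=\prod_JG_{|J|}\subset U(r)$, with one factor for each $p$-block $J$. The blocks carry inequivalent irreducible representations of $G$. A matrix commuting with $G$ is therefore block diagonal and scalar on each block.

**Step 2: a class on $X_R$.** This step is needed only when $R$ is a power of $p$. Let $H=U(1)\cdot G_R$, and embed $M=U(R)/H$ equivariantly in a representation of $U(R)$. The fixed set $M^{G_R}$ contains the identity coset. It is finite, because by Schur's lemma no conjugate of $G_R$ fixes a nonzero vector of $\mathfrak{su}(R)$. Applying (T1) to $M^{G_R}$ shows that $g_M$ has nonzero degree on the $G_R$-fixed set.

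For a Hermitian bundle $E$ of rank $R$, with unitary frame bundle $\mathrm{Fr}(E)$, put $\alpha(E)=\mathrm{Fr}(E)[g_M]$. We claim that $\alpha(E)=0$ if $E$ has a Hermitian endomorphism $A$ that is nowhere scalar.

To see this, let $e^{itA}$ act on the fibers of $\mathrm{Fr}(E)/H$, which are copies of $M$. The velocity field $\xi$ of this flow has no zeros, since the Lie algebra of $H$ consists of scalars. In Eq. (2), replace $(x,v)\mapsto v$ by $(x,v)\mapsto v+t\xi(x)$. Because $\xi(x)\perp v$, letting $t\to\infty$ gives a fiberwise null-homotopy. This proves the claim.

Now write $X_R=Y\cup Y'$, where

$$Y=\{\sigma:\lambda_R(\sigma)\ge\tfrac1{2R}\},\qquad Y'=\{\sigma:\lambda_R(\sigma)\le\tfrac1{2R}\}.$$

Over $Y$, the supports of the states form a bundle $E$ of rank $R$. Over $Y\cap Y'$, the state $\sigma$ itself is a nowhere scalar endomorphism of $E$, so $\alpha(E)$ vanishes there. The Mayer–Vietoris sequence gives a class $\beta\in\pi^0(X_R)$ equal to $\alpha(E)$ on $Y$ and to zero on $Y'$. Since $Y'$ contains the pure states and $X_R$ is connected, $\beta$ pulls back to zero under every null-homotopic map.

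**Step 3: a covering argument.** The space $\mathcal V$ of isometries $V=(v_1,\dots,v_r):\mathbb C^r\to\mathbb C^d$ is $2(d-r)$-connected, and $G$ acts freely on it. The state $\rho_V=\sum_j\lambda_j|v_j\rangle\langle v_j|$ is $G$-invariant, so the matrices $A_i(V)=V^\dagger f_i(\rho_V)V$ are equivariant. We describe two families of open subsets of $\mathcal V/G$.

First consider the set where some $A_i$ fails to commute with $G$. Remove the invariant part of $(A_1,\dots,A_N)$ and normalize. This maps the set equivariantly to a representation sphere that has no $G$-fixed points and does not depend on $d$. That sphere is covered by some number $c$ of invariant open sets, each mapping equivariantly to an orbit $G/L$ with $L\ne G$. Over each of their preimages, the structure group of $\mathcal V$ reduces to a proper subgroup. By (T3), $\mathcal V[\gamma]$ vanishes on these $c$ sets.

Second, for each block $J$ of size exactly $R$, define

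$$\sigma_J(V)=\frac1R\sum_{j\in J}|v_j\rangle\langle v_j|,\qquad U_{iJ}=\{\mathrm{Tr}[\sigma_Jf_i(\rho_V)]>0\}.$$

Let $g_J$ be $g_M$ with $G$ acting through its factor indexed by $J$. Since $\sigma_J$ takes values in $Y$, we have $\sigma_J^*\beta=\mathcal V[g_J]$. On $U_{iJ}$, Lemma 1(a) makes $\sigma_J$ homotopic to the null-homotopic map $f_i(\rho_V)$. So $\mathcal V[g_J]$ vanishes on $U_{iJ}$.

Take the smash product of $c$ copies of $\gamma$ and $N$ copies of each $g_J$. It does not depend on $d$, and it has nonzero degree on the $G$-fixed set. For large $d$ its class is nonzero by (T4). By (T2), our two families cannot cover $\mathcal V/G$.

Choose $V$ outside all of them. Each $A_i(V)$ is then block diagonal, scalar on each block, and zero on the blocks of size $R$. It also has rank at most $R$, so its nonzero blocks form an admissible set $S_i$. For $j\notin S_i$ we have $\langle v_j|f_i(\rho_V)|v_j\rangle=0$, and positivity gives $f_i(\rho_V)|v_j\rangle=0$. ∎

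**Theorem 1.** *For all $2\le R<d$ we have $N(R,d)\ge2$. If $R$ is not a prime power, then*

$$N(R,d)=2\qquad\text{for every } d>R.$$

*If $R$ is a prime power, then $N(R,d)\to\infty$ as $d\to\infty$.*

*Proof.* Since $X_R$ is not contractible, Lemma 2 gives $N(R,d)\ge2$.

Up to homotopy equivalence, a suspension is the union of two open cones. If $R$ is not a prime power, pull these cones back along the factorization in Lemma 3. This gives a cover as in Lemma 2(iii).

If $R$ is a power of $p$, the spectrum $(1/R,\dots,1/R)$ has a single $p$-block, of size $R$. Only the empty set is admissible. For each $N$ and all large $d$, Lemma 4 gives a rank-$R$ state orthogonal to all $N$ outputs. ∎

### C. Unitarily invariant norms

We next find the best error on the states with a given spectrum $\lambda=(\lambda_1,\dots,\lambda_r)$. Fix a unitarily invariant norm, defined in all dimensions by one symmetric gauge function. For $S\subseteq\{1,\dots,r\}$, put

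$$t_S=\sum_{j\notin S}\lambda_j,\qquad e(S)=\Big\|\,\frac{t_S}{R}I_R\oplus\mathrm{diag}(\lambda_j)_{j\notin S}\Big\|.$$

The upper bound requires cutting degenerate eigenspaces into $p$-blocks continuously. The following lemma does this by the degree-zero method of Refs. [7–9]. We include the proof in the form we need.

**Lemma 5.** *Let $E_1,\dots,E_s$ be Hermitian bundles of ranks $n_1,\dots,n_s$ over a compact manifold. The manifold has an open cover, of size bounded in terms of the ranks alone, with the following property. On each member there is a prime $p$ such that every $E_j$ splits orthogonally into subbundles whose ranks are the $p$-block sizes of $n_j$.*

*Proof.* A compact Lie group is *$p$-toral* if its identity component is a torus of $p$-power index. Such a group is the closure of an increasing union of finite $p$-groups, so its irreducible representations have $p$-power dimension. A reduction of the structure group $\prod_jU(n_j)$ to a $p$-toral subgroup thus splits each $E_j$ into summands of $p$-power rank. Repeatedly merging $p$ summands of equal rank gives the required sizes.

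It therefore suffices to prove the following for every compact Lie group $K$. If a principal $K$-bundle over a metrizable space has a finite trivializing cover, then it reduces to a $p$-toral subgroup, for some $p$, on each member of an open cover whose size is bounded in terms of $K$. We induct on the dimension of $K$ and then on its number of components. We may assume that $K$ is not $p$-toral for any $p$.

Let $N_K$ be the normalizer of a maximal torus, and let $L_p\subset N_K$ be the preimage of a Sylow $p$-subgroup of the Weyl group. Then $L_p$ is $p$-toral, so $L_p\ne K$. Counting fixed points of the torus gives $\chi(K/L_p)=[N_K:L_p]$, which is prime to $p$. Hence some finite integer combination satisfies $\sum_pa_p\chi(K/L_p)=-1$. Choose a complex representation $W$ with $W^K=0$ whose unit sphere contains these orbits $O_p\cong K/L_p$, disjointly and with positive codimension.

A thin tube around $O_p$ in $S(W)$ consists of the points

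$$\Psi(x,v,\theta)=x\cos\theta+v\sin\theta,\qquad 0\le\theta\le\epsilon,$$

where $x\in O_p$ and $v$ is a unit vector normal to both $O_p$ and $x$. Define an equivariant map $\phi:S(W)\to S(W)$ as the identity off the tubes. In the tube around $O_p$, replace $\theta$ by $\theta-l_p\pi(1-\theta/\epsilon)$ for an integer $l_p$.

This changes the degree by the normalized signed volume that $\Psi$ sweeps out as $\theta$ runs from $-l_p\pi$ to $0$. On $0\le\theta\le\pi$, the map $\Psi$ is the Gauss map of $O_p\subset W$, which contributes $\pm\chi(O_p)$ by (T1). The sign is the same on all components of $O_p$, because $K$ preserves orientation. Shifting $\theta$ by $\pi$ composes $\Psi$ with the antipodal map, which also preserves orientation. The change in degree is thus $\pm l_p\chi(O_p)$. Taking $l_p=\pm a_p$ gives $\deg\phi=0$, so $\phi$ is non-equivariantly null-homotopic.

It follows that every finite join $K^{*n}$ maps equivariantly to $S(W)$. For $n=1$, use an orbit map. Given such a map $h$ on $K^{*n}$, the map $\phi\circ h$ extends over the cone $\{1\}*K^{*n}$, and then by equivariance over $K^{*(n+1)}$.

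A partition of unity maps our principal bundle equivariantly to a finite join, and hence to $S(W)$. Cover $S(W)$ by finitely many tubes around orbits. Their preimages give a cover of the base, of size depending only on $K$, and on each member the bundle reduces to a proper closed subgroup. The reduced bundles again have finite trivializing covers, so the induction hypothesis applies. ∎

**Theorem 2.** *Let*

$$e^*=\max_{p\ \mathrm{prime}}\ \min_{S\ p\text{-admissible}}e(S). \tag{3}$$

(a) *There is an $N_0$, depending only on $R$ and $r$, such that for every $d\ge r+R$ some list of length $N_0$ has error at most $e^*$ on all states with spectrum $\lambda$.*

(b) *For every $N$ and all sufficiently large $d$, every list of length $N$ has error at least $e^*$ on some state with spectrum $\lambda$.*

*Proof.* (a) The states with spectrum $\lambda$ form a compact manifold. Apply Lemma 5 to its bundles of eigenspaces for the nonzero eigenvalues.

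The projections of the first $r+R$ standard basis vectors onto $\ker\rho$ span at least $R$ dimensions. Refine the cover according to which $R$ of them are independent. This multiplies its size by at most $\binom{r+R}{R}$. On each member $U$, Gram–Schmidt now gives $R$ continuous orthonormal vectors in $\ker\rho$.

Let $p$ be the prime attached to $U$, and let $S$ minimize $e(S)$ among $p$-admissible sets. Let $\Pi_S$ project onto the subbundles corresponding to $S$. Enlarge it to a projector $\Pi$ of rank $R$ using $R-|S|$ of the kernel vectors, and set

$$\sigma=\Pi_S\rho\Pi_S+\frac{t_S}{R}\,\Pi. \tag{4}$$

This state is continuous on $U$, and $\|\rho-\sigma\|=e(S)\le e^*$.

There is a continuous nonzero projector $F\le\Pi$ of rank less than $R$: use one block of $S$, or one kernel vector if $S$ is empty. The segment from $\sigma$ to $F/\mathrm{Tr}F$ lies in $X_R$, so $\sigma$ is null-homotopic by Lemma 1(b). Shrink the cover to a closed cover and apply Lemma 1(c).

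(b) Apply Lemma 4 with a prime attaining the maximum in Eq. (3). Fix $i$, and write $\sigma=f_i(\rho)$, $S=S_i$ and $\rho_S=\sum_{j\in S}\lambda_j|v_j\rangle\langle v_j|$. Then $\sigma-\rho$ is the orthogonal direct sum of $\sigma-\rho_S$ and $-(\rho-\rho_S)$.

The first summand has trace $t_S$ and at most $R$ positive eigenvalues. Its singular values therefore weakly majorize the vector with $R$ entries equal to $t_S/R$. This relation persists when the numbers $\lambda_j$, $j\notin S$, are appended to both sides. The Ky Fan dominance theorem [13] gives $\|\rho-\sigma\|\ge e(S)\ge e^*$. ∎

Equation (4) keeps the additive normalization of Eq. (1). Continuity restricts which eigenvectors can be retained: they must be packed into the rank budget in whole $p$-blocks, for the least favorable prime $p$.

### D. Trace distance

We now let the spectrum vary. We compare a list of rank-$R$ compressors with the best approximation of rank $k$, where $1\le k\le R$. Writing $s_k=\lambda_1+\dots+\lambda_k$, define the optimal excess error

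$$\Delta_N=\inf_{f_1,\dots,f_N}\ \max_{\rho\in\mathcal D}\Big[\min_iD_T(\rho,f_i(\rho))-(1-s_k)\Big].$$

**Theorem 3.** *Let $q$ be the least prime power with $q\ge R$.*

(a) *For every $d>R$ we have $\Delta_1=k/R$. This value is attained by*

$$f(\rho)=(\rho-\lambda_R)_++\big(1-\mathrm{Tr}(\rho-\lambda_R)_+\big)|0\rangle\langle0|. \tag{5}$$

(b) *For every $N$ and all sufficiently large $d$, we have $\Delta_N\ge k/q$.*

(c) *There is an $N_0$, depending only on $R$, such that $\Delta_{N_0}\le k/q$ for every $d>R$.*

*Proof.* Suppose $A(\rho)$ is continuous, has rank at most $R-1$, and satisfies $0\le A\le\rho$. Then $A+(1-\mathrm{Tr}A)|0\rangle\langle0|$ is a compressor. By the triangle inequality its error is at most $1-\mathrm{Tr}A$, so its excess error is at most $s_k-\mathrm{Tr}A$.

(a) For $A=(\rho-\lambda_R)_+$ we have $s_k-\mathrm{Tr}A\le k\lambda_R\le k/R$. Conversely, by Theorem 1 and Lemma 2, every compressor sends some $\rho\in X_R$ to an orthogonal state. Its excess error there is $s_k\ge k/R$.

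(b) Apply Lemma 4 to the spectrum $(1/q,\dots,1/q)$ and the prime dividing $q$. All outputs are orthogonal to $\rho$, so the excess error is $s_k=k/q$.

(c) By (a), we may assume $q>R$. We have $q\le 6R/5$. For $R<25$ this is checked directly, and for $R\ge25$ there is a prime between $R$ and $6R/5$ [14].

Put $w_m=m(\lambda_m-\lambda_{m+1})$ and $C_m=(\rho-\lambda_{m+1})_+$. Then

$$\mathrm{Tr}\,C_m=\sum_{l\le m}w_l,\qquad s_k=\sum_mw_m\min(1,k/m),\qquad\sum_mw_m=1.$$

Let $C=C_{q-1}$, $u=\mathrm{Tr}\,C_{R-1}$ and $v=\mathrm{Tr}\,C-u$. We obtain

$$s_k-\frac kq\le u\Big(1-\frac kq\Big)+v\Big(\frac kR-\frac kq\Big)\le\max\Big\{u,\ \frac{\mathrm{Tr}\,C}6\Big\}.$$

For the second inequality, note that the middle expression is affine in $k$. It equals $u$ at $k=0$ and $(1-R/q)\mathrm{Tr}\,C$ at $k=R$.

The compressor (5) already has $\mathrm{Tr}A=u$. It remains to construct boundedly many further maps $A$ such that, at each $\rho$, one of them has $\mathrm{Tr}A\ge\frac16\mathrm{Tr}\,C$.

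The set $\Omega=\{\rho:C\ne0\}$ is the union of the open sets

$$\Omega_m=\{\lambda_m>\lambda_{m+1},\ \mathrm{Tr}\,C_m>\tfrac12\mathrm{Tr}\,C\},\qquad 1\le m<q,$$

as one sees by taking $m=\operatorname{rank}C$. On $\Omega_m$, the support of $C_m$ is pulled back from the tautological bundle over $\mathrm{Gr}_m(\mathbb C^d)$. By Lemma 5, $\Omega_m$ is covered by boundedly many open sets $U$ on which this support splits into subbundles of rank one or of prime-power rank. These ranks are below $q$, and hence below $R$.

Group the subbundles greedily into bundles of rank at most $R-1$. Any two consecutive groups have total rank at least $R$, and $m<2R$, so there are at most three groups. Let $F_j$ be their projectors, and put

$$A_{U,j}=C_m^{1/2}F_jC_m^{1/2}.$$

These matrices have rank at most $R-1$ and satisfy $0\le A_{U,j}\le C\le\rho$. Their traces sum to $\mathrm{Tr}\,C_m$, so at each point of $U$ one of them exceeds $\frac16\mathrm{Tr}\,C$.

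Finally, choose continuous cutoffs $\varphi_U:\Omega\to[0,1]$, supported in $U$, such that at every point of $\Omega$ one of them equals one. Each $\varphi_UA_{U,j}$ extends by zero to $\mathcal D$. The extension is continuous where $C=0$, because it lies between $0$ and $C$. These are the required maps. ∎

When $R$ is a prime power, the single explicit map (5) is therefore as good in the worst case as any list of fixed length, once $d$ is large.

### E. Comparison of continuous and pointwise approximation

We illustrate Theorem 2 in trace distance, where $e(S)=t_S$.

Ref. [2] uses the spectrum $(0.41,0.39,0.2)$ with $R=2$. All its blocks are singletons, so a bounded list attains the pointwise optimum $0.2$. For the nearby spectrum $(0.4,0.4,0.2)$, the pointwise optimum is still $0.2$, and the state (1) is still unambiguous. However, the two leading eigenvalues now form a $2$-block of size $R$, which is not admissible. The best error that a bounded list can guarantee in all dimensions is $0.8$. A spectral gap at the truncation point is thus not sufficient.

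Next take the states that are maximally mixed on a subspace of dimension $R+1$, with $R$ not a prime power. The pointwise error is $1/(R+1)$. For each $p$, the best admissible set omits just the smallest $p$-block, so

$$e^*=\frac{\text{largest prime power dividing }R+1}{R+1}.$$

| $R$ | 6 | 14 | 15 | 21 | 35 |
|---|---|---|---|---|---|
| Pointwise error | 1/7 | 1/15 | 1/16 | 1/22 | 1/36 |
| Error of the best bounded list | 1 | 1/3 | 1 | 1/2 | 1/4 |

## IV. Application: Variational principal component analysis

Ref. [2] proposes finding principal components by training a rank-constrained state, prepared for instance from a purification with $n$ ancilla qubits, so that $R=2^n$. A fixed number of exact gradient steps from a fixed starting point defines a compressor. Several restarts define a list.

If the purification itself depends continuously on $\rho$, there is an elementary obstruction. Write $f_i=Q_iQ_i^\dagger$ with $Q_i$ a continuous $d\times R$ matrix. The map $\psi\mapsto\big(Q_i(|\psi\rangle\langle\psi|)^\dagger\psi\big)_{i\le N}$ from $S^{2d-1}$ to $\mathbb C^{NR}$ is odd. By the Borsuk–Ulam theorem it has a zero whenever $NR<d$. Some pure state is then orthogonal to all of its outputs.

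One can avoid this by letting the circuit parameters jump while the prepared state stays continuous. Our constructions need this freedom, and our theorems describe the obstruction that remains with it. Suppose we want to match the best rank-$k$ approximation within trace distance $\epsilon<1$, for all states and all dimensions, using a fixed number of such procedures. By Theorem 3 with $q=R=2^n$, this is possible exactly when

$$n\ \ge\ \log_2k+\log_2(1/\epsilon).$$

Continuity thus costs $\log_2(1/\epsilon)$ additional ancilla qubits, up to rounding. This is a worst-case statement about a fixed list. It does not prevent random restarts from succeeding with high probability on any given state.

## V. Conclusions

The trace constraint changes the best low-rank approximation of one state only by an additive term. It has a much larger effect when the approximation must be continuous. One continuous map can no longer fix all low-rank states, and a number independent of the dimension can do so exactly when $R$ is not a prime power, in which case two suffice. For bounded lists we found matching upper and lower bounds, for every spectrum in every unitarily invariant norm, and over all states in trace distance.

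Two quantitative questions remain. The dimension thresholds that come from Lemma 4 are not explicit, so we do not know how fast $N(R,d)$ grows, even for $R=2$. Also, the two compressors of Theorem 1 come from a homotopy argument that gives neither a formula nor a modulus of continuity. An explicit pair for $R=6$ would be of interest.

## References

[1] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika **1**, 211 (1936).

[2] N. Ezzell, Z. Holmes and P. J. Coles, *The quantum low-rank approximation problem*, arXiv:2203.00811.

[3] N. Johnston and C.-K. Li, *Approximating quantum states by states of low rank*, arXiv:2510.08463.

[4] A. Agrachev, *On the space of symmetric operators with multiple ground states*, arXiv:1107.3010.

[5] T. Bartsch, M. Clapp and D. Puppe, *A mountain pass theorem for actions of compact Lie groups*, J. Reine Angew. Math. **419**, 55 (1991).

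[6] V. L. Dol'nikov and R. N. Karasev, *Dvoretzky type theorems for multivariate polynomials and sections of convex bodies*, Geom. Funct. Anal. **21**, 301 (2011).

[7] W. Marzantowicz, *An almost classification of compact Lie groups with Borsuk–Ulam properties*, Pacific J. Math. **144**, no. 2 (1990).

[8] T. Bartsch, *On the existence of Borsuk–Ulam theorems*, Topology **31**, 533 (1992).

[9] S. Avvakumov, R. Karasev and A. Skopenkov, *Stronger counterexamples to the topological Tverberg conjecture*, arXiv:1908.08731.

[10] J. C. Becker and D. H. Gottlieb, *The transfer map and fiber bundles*, Topology **14**, 1 (1975).

[11] T. tom Dieck, *Transformation Groups and Representation Theory*, Lecture Notes in Mathematics 766 (Springer, 1979).

[12] G. Carlsson, *Equivariant stable homotopy and Segal's Burnside ring conjecture*, Ann. of Math. **120**, 189 (1984).

[13] R. Bhatia, *Matrix Analysis* (Springer, 1997).

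[14] J. Nagura, *On the interval containing at least one prime number*, Proc. Japan Acad. **28**, 177 (1952).
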